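\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof.} }

\begin{document}

\title{Relative Entropy of the Unordered Sample for Stable Non-Anticipative Stochastic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Let $X_t=\mu(\dots,\varepsilon_{t-2},\varepsilon_{t-1})+\varepsilon_t$ be square integrable and stable in Wu's sense, with a smooth innovation density. We observe it through a compact window on which its marginal density is positive. Let $H_n$ be the relative entropy of the unordered sample with respect to an unordered i.i.d.\ sample with the same marginal. We prove that $H_n\leq(d/2+o(1))\log n$, where $d<\infty$ is the dimension of the space of centered functions with zero long-run variance. Under additional decay and H\"older conditions on $\mu$, we prove that $H_n=\frac d2\log n+O(1)$. We then also identify the constant term, provided the sample is padded with independent points whose number diverges, however slowly. Every integer $d\geq0$ occurs, and no mixing condition is used. As a consequence, exponential deviation inequalities for symmetric estimators of independent data yield risk bounds under dependence.

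\section{Introduction}

The histogram, the Frequency Polygon \cite{Scott} and the kernel density estimator all ignore the order of the observations. On time series they tend to behave as they do on independent data, a phenomenon known as whitening by windowing \cite{Hart}. It is usually established for one estimator and one loss at a time. For stable non-anticipative processes \cite{Wu05}, Wu \cite{Wu06} bounded the oscillations of the empirical distribution function. Lardjane \cite{Lar} deduced the uniform rate $(n^{-1}\log n)^{1/3}$ for the Frequency Polygon. Confidence bands \cite{LiuWu} and model selection \cite{Ler} have required separate arguments and other assumptions.

One question lies behind all these results: how much of the dependence is left once the order has been forgotten? For Markov chains on a finite set, it belongs to the local limit theory of Kolmogorov \cite{Kol}. In continuous space, the closest published work we know is by de Bernardini, Gallesco and Popov \cite{BGP}. They consider Markov chains on a compact space whose transition density, relative to the invariant law, is H\"older and uniformly within some $c<1$ of $1$. They bound the total variation distance between the unordered sample and an i.i.d.\ one away from $1$, and show that it is small when $c$ is small. For shuffled independent variables with different laws, divergence bounds are due to Tang and Polyanskiy \cite{TP} and to Han and Niles-Weed \cite{HNW}.

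We answer the question in terms of relative entropy, for the model of \cite{Lar} seen through a compact window where the marginal density is positive. The relative entropy of the ordered sample grows linearly in $n$, unless the observations are independent. For the unordered sample, under the assumptions $\A_1$--$\A_3$ of \cite{Lar}, it satisfies $H_n\leq(d/2+o(1))\log n$. Here $d$ is the dimension of the kernel of the long-run covariance operator. Suppose also that the dependence decays at a polynomial rate and that $\mu$ is H\"older in mean square ($\A_4$, with a further decay condition $\A_5$ if $d\geq1$). Then
$$
H_n=\frac d2\log n+O(1).
$$
If, under these assumptions, we add $k$ independent points to the sample, with $k\to\infty$ and $k=o(n)$, the relative entropy becomes
$$
\frac d2\log\frac nk-\frac d2+\frac12\sum_{\gamma_i>0}(\gamma_i-1-\log\gamma_i)+o(1),
$$
where the $\gamma_i$ are the eigenvalues of the same operator.

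For $d=0$, this is an entropic central limit theorem, in the spirit of \cite{Barron}, for the entire empirical measure. For $d\geq1$, the dependent and independent samples are asymptotically singular. The formula then says that $d$ conserved linear statistics account for all but a bounded part of the divergence. In both cases the bound transfers oracle inequalities from independent to dependent data (Section \ref{FP}).

The proof rebuilds the time order from the unordered sample, one point at a time, and computes the cost of each step to second order. Revealing a permutation sequentially is an idea from entropy bounds for permanents \cite{Rad}. Optimizing over the rule of choice is a discrete analogue of the representation of entropy by a drift \cite{Lehec}.

Our results concern probabilities and expectations, not almost sure convergence. We do not identify the constant term when $k=0$, and we do not know whether $\A_4$ can be removed.\\

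\noindent{\bf Notations.} The letter $C$ denotes constants that depend only on the process and the window. We write $\|\cdot\|_2$ for the $L^2(\Pp)$ norm of a real or Hilbert-valued random variable, and $\pi(g)=\int g\,d\pi$. We use the Donsker--Varadhan formula
\begin{equation}\label{DV}
\KL(P|Q)=\sup_T\Big\{\int T\,dP-\log\int e^T\,dQ\Big\}.
\end{equation}
The supremum may be taken over bounded measurable functions or over $P$-integrable ones. On $\R^q$, continuous functions with compact support suffice.

\section{Model and assumptions}

Let $\{\varepsilon_t,t\in\Z\}$ be i.i.d., centered and square integrable, and let $\xi_t=(\dots,\varepsilon_{t-1},\varepsilon_t)$. For a measurable real function $\mu$, set
$$
Y_t=\mu(\xi_t),\qquad X_t=Y_{t-1}+\varepsilon_t .
$$
For $l\geq1$, define $X_l^*$ by replacing $\varepsilon_0$ with an independent copy, and $X_l^h$ by replacing it with $\varepsilon_0+h$. Put $\delta_l=\|X_l-X_l^*\|_2$ and $\Theta_j=\sum_{l\geq j}\delta_l$. The assumptions of \cite{Lar}, in force throughout, are:
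\begin{itemize}
\item[$\A_1$:] $\E Y_0^2<\infty$.
\item[$\A_2$:] $\Theta_1<\infty$.
\item[$\A_3$:] $\varepsilon_0$ has a density $f_\varepsilon$ in the Sobolev space of order $2$ on $\R$.
\end{itemize}
From $\A_3$ we only use that $f_\varepsilon$ is bounded and Lipschitz. The marginal density $f$ inherits both properties. The next two assumptions are made only where stated:
\begin{itemize}
\item[$\A_4$:] For some $\alpha>0$, $\Theta_j\leq Cj^{-\alpha}$ for $j\geq1$, and $\sup_{l\geq1}\|X_l^h-X_l\|_2\leq Ch^\alpha$ for $0<h\leq1$.
\item[$\A_5$:] $\sum_j\Theta_j^2<\infty$.
\end{itemize}

Fix a compact interval $I$ of positive length on which $f>0$, the \emph{window}. Let $Z_t=X_t$ if $X_t\in I$, and let $Z_t=\partial$, an extra point, otherwise. Let $\nu$ be the law of $Z_t$. Since $f$ is continuous, $\nu(\{\partial\})>0$. Let $\Hs$ be the space of centered functions in $L^2(\nu)$, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. Given $\xi_{t-1}$, the density of $Z_t$ with respect to $\nu$ is
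$$
p_t(z)=\frac{f_\varepsilon(z-Y_{t-1})}{f(z)}\quad(z\in I),\qquad
p_t(\partial)=\frac{1-\int_If_\varepsilon(x-Y_{t-1})\,dx}{\nu(\{\partial\})}.
$$
The function $a_t=p_t-1$ belongs to $\Hs$, and $\E a_t=0$. It is bounded by $C$ and is $C$-Lipschitz on $I$. It is also a $C$-Lipschitz function of $Y_{t-1}$ for the supremum norm.

Let $\Pj_t=\E(\cdot|\xi_t)-\E(\cdot|\xi_{t-1})$. With an obvious notation, $\Pj_0a_l=\E(a_l-a_l^*|\xi_0)$, so $\|\Pj_0a_l\|_2\leq C\delta_l$. We may therefore define
$$
\kappa=\sum_{l\geq1}\|\Pj_0a_l\|_2,\qquad D=\sum_{l\geq1}\Pj_1a_{1+l},\qquad r_l=\E\ip{a_0}{a_l}.
$$
We write $a=a_1$ and, for $g\in\Hs$, $\eta(g)=g(Z_1)-\ip ag$. Then $\E(\eta(g)|\xi_0)=0$ and $\E\eta(g)^2=\|g\|^2-\E\ip ag^2$.

\begin{proposition}\label{basic}
\begin{itemize}
\item[$(i)$] We have $\sum_{l\geq0}|r_l|\leq\kappa^2$, $\sum_{l\geq j}|r_l|\leq C\Theta_j$ and $2\sum_{l\geq0}r_l=\|D\|_2^2+\|a\|_2^2$.
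\item[$(ii)$] The long-run covariance operator $\Gamma$ on $\Hs$ satisfies
\begin{equation}\label{gamma}
\ip g{\Gamma g}:=\sum_{t\in\Z}\E[g(Z_0)g(Z_t)]=\E\big(\eta(g)+\ip Dg\big)^2,
\end{equation}
and $\Delta=\Gamma-\mathrm{Id}$ is Hilbert--Schmidt.
\item[$(iii)$] Under $\A_5$, $\sup_n\|\sum_{t=1}^ng(Z_t)\|_2<\infty$ for every $g\in\ker\Gamma$.
\end{itemize}
\end{proposition}

\pf The orthogonal expansion $a_t=\sum_{l\geq1}\Pj_{t-l}a_t$ and stationarity give $r_l=\sum_{i\geq1}\E\ip{\Pj_0a_i}{\Pj_0a_{i+l}}$, and $(i)$ follows.

We have $\Pj_1g(Z_1)=\eta(g)$ and $\Pj_1g(Z_{1+l})=\ip{\Pj_1a_{1+l}}g$ for $l\geq1$. The same expansion, applied to $g(Z_t)$, gives (\ref{gamma}). Hence
\begin{equation}\label{delta}
\Delta=\E[D\otimes D]-\E[a\otimes a]+B_D+B_D^*,\qquad B_Dg=\E[\eta(g)D].
\end{equation}
Since $\|\eta(g)\|_2\leq\|g\|$, we have $\|B_D^*e\|\leq\|\ip De\|_2$ for $e\in\Hs$. Thus $\|B_D\|_{HS}\leq\|D\|_2$, which proves $(ii)$.

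Let $g\in\ker\Gamma$ and $S=\sum_{t=1}^ng(Z_t)$. For $j\leq0$, $\|\Pj_jS\|_2\leq C\|g\|\Theta_{1-j}$. For $1\leq j\leq n$, (\ref{gamma}) gives $\Pj_jS=-\sum_{t>n}\Pj_jg(Z_t)$, whose norm is at most $C\|g\|\Theta_{n+1-j}$. Summing the squares gives $(iii)$. $\square$\\

It follows that $\Gamma$ has an orthonormal eigenbasis $(e_i)_{i\geq1}$, with eigenvalues $\gamma_i=1+\lambda_i\geq0$ such that $\sum\lambda_i^2<\infty$. In particular $d=\dim\ker\Gamma$ is finite. We number the basis so that $e_1,\dots,e_d$ span the kernel. Then $\inf_{i>d}\gamma_i>0$. For $0\leq\theta\leq1$, we set $\Gamma_\theta=\mathrm{Id}+\theta\Delta$.

For $g\in\Hs$, the series $\sum_l\|\Pj_0g(Z_l)\|_2$ converges. By Hannan's central limit theorem \cite{Hannan,Wu05},
\begin{equation}\label{clt}
n^{-1/2}\sum_{t=1}^ng(Z_t)\Longrightarrow\mathcal N(0,\ip g{\Gamma g}).
\end{equation}

\section{The unordered sample}

Let $Z_1',Z_2',\dots$ be i.i.d.\ with law $\nu$ and independent of the process. Fix $k\geq0$. Let $\hat\nu_j$ be the empirical measure of the $m=j+k$ points $Z_1,\dots,Z_j,Z_1',\dots,Z_k'$, and let $P_{j,k}$ be its law. Let $Q_m$ be the law of the empirical measure of $m$ independent points with law $\nu$. We study
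$$
H_{n,k}=\KL(P_{n,k}|Q_{n+k}),\qquad H_n=H_{n,0},\qquad P_n=P_{n,0}.
$$

Suppose we know the past $\xi_0$ and the measure $\hat\nu_j$, and must guess which point comes first. A natural rule picks $z$ with probability proportional to $p_1(z)$. We allow this rule to be corrected by a weight.

A \emph{weight} at step $j$ is a measurable function $w(\xi_1,\pi)$ with values in $[1/2,3/2]$, where $\pi$ ranges over the empirical measures of $m$ points. Keeping $\pi$ fixed, let $\bar w(\xi_0,z,\pi)$ be its mean under the conditional law of $\varepsilon_1$ given $\xi_0$ and $Z_1=z$. Define the normalization and the \emph{cost} of $w$ by
$$
W(\xi_0,\pi)=\int p_1(z)\,\bar w(\xi_0,z,\pi)\,\pi(dz),\qquad
c_j(w)=\E\log\frac{W(\xi_0,\hat\nu_j)}{w(\xi_1,\hat\nu_j)}.
$$
The cost is finite, because $p_1(Z_1)/(2m)\leq W(\xi_0,\hat\nu_j)\leq C$ and $\log p_1(Z_1)$ is integrable.

\begin{theorem}\label{order}
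Assume $\A_1$--$\A_3$. For all $n\geq1$, $k\geq0$ and all weights $w_1,\dots,w_n$,
$$
H_{n,k}\leq\sum_{j=1}^nc_j(w_j).
$$
In particular,
\begin{equation}\label{first}
H_n\leq\sum_{j=1}^n\frac1j\sum_{l=0}^{j-1}r_l\leq\kappa^2(1+\log n).
\end{equation}
\end{theorem}

\pf Let $\tau$ shift the innovations by one step and leave the $Z_i'$ fixed. With the convention $1/0=0$, set $M_0=1$ and
$$
M_j=\frac{w_j(\xi_1,\hat\nu_j)}{W_j(\xi_0,\hat\nu_j)}\;M_{j-1}\circ\tau .
$$
We claim that, for almost every $\xi_0$ and simultaneously for all measurable $\phi\geq0$,
\begin{equation}\label{dom}
\E[\phi(\hat\nu_j)M_j\,|\,\xi_0]\leq\int\phi\,dQ_{j+k}.
\end{equation}
This is clear for $j=0$. Assume it for $j-1$. Given $\xi_1$, the measure $\hat\nu_j$ is a function of $\hat\nu_{j-1}\circ\tau$. Hence
$$
\E[\phi(\hat\nu_j)M_j\,|\,\xi_1]\leq\int\phi(\pi)\frac{w_j(\xi_1,\pi)}{W_j(\xi_0,\pi)}\,\nu(dz_2)\cdots\nu(dz_m),
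$$
where $\pi$ is the empirical measure of $Z_1,z_2,\dots,z_m$. Integrating over $\varepsilon_1$ bounds the left side of (\ref{dom}) by
$$
\int\phi(\pi)\frac{p_1(z_1)\,\bar w_j(\xi_0,z_1,\pi)}{W_j(\xi_0,\pi)}\,\nu(dz_1)\cdots\nu(dz_m),
$$
where $\pi$ is now the empirical measure of $z_1,\dots,z_m$. By symmetry, we may average the numerator over the $m$ points. This average is $W_j(\xi_0,\pi)$, so (\ref{dom}) holds.

For bounded $T$, Jensen's inequality and (\ref{dom}) give
$$
\E T(\hat\nu_n)+\E\log M_n\leq\log\E\big[e^{T(\hat\nu_n)}M_n\big]\leq\log\int e^T\,dQ_{n+k}.
$$
By stationarity, $\E\log M_n=-\sum_jc_j(w_j)$. The first assertion follows from (\ref{DV}).

For $w=1$ we have $W=1+\pi(a)$. Moreover $\E a(Z_t)=r_{t-1}$ for $t\geq1$, and $\E a(Z_i')=0$. Therefore
\begin{equation}\label{naive}
c_j(1)\leq\E\hat\nu_j(a)=\frac1m\sum_{l=0}^{j-1}r_l\leq\frac{\kappa^2}m,
\end{equation}
which gives (\ref{first}). $\square$\\

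The first inequality in (\ref{first}) needs neither stability nor the boundedness of $p_t$. It holds, with the same proof, for the uncensored sample ($I=\R$) whenever $r_0<\infty$.

\section{Asymptotics of the relative entropy}

We now look for the best weights. In this section $m=j+k$ and $\theta=j/m$, and all constants are uniform in $k$. We call a positive sequence $(s_j)$ \emph{small} if it tends to $0$ and, when $\A_4$ holds, is $O(j^{-\beta})$ for some $\beta>0$.

\begin{lemma}\label{moments}
There is a small sequence $(s_j)$ with the following property. Let $g,g'$ be jointly measurable functions of $(\xi_1,z)$, bounded by $1$ and $\nu$-centered in $z$. Let $B$ be an event with $\Pp(B)\leq j^{-1/2}$. Then
$$
\big|m\,\E[\hat\nu_j(g)\hat\nu_j(g')]-\E\ip g{\Gamma_\theta g'}\big|\leq s_j,\qquad
m\,\E[\hat\nu_j(g)^2\mathbf 1_B]\leq s_j .
$$
\end{lemma}

\pf By polarization, we may take $g'=g$. We use a martingale approximation in the manner of Gordin \cite{Gordin}. For $1\leq L\leq j$, let
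$$
F_t=F(\xi_{t-1},\varepsilon_t)=\sum_{l=1}^L\E(a_{t+l}|\xi_t).
$$
We define $F$ everywhere by integrating out the future innovations, so that $|F|\leq CL$. For $t\geq2$, let $N_t=\Pj_t[g(Z_t)+\ip{F_t}g]$. Then $m\hat\nu_j(g)=\Sigma+\Sigma'$, with
$$
\Sigma=\sum_{t=2}^jN_t+\sum_{i=1}^kg(Z_i'),\qquad
\Sigma'=g(Z_1)+\Big\langle g,\sum_{t=2}^j(a_t-\Pj_tF_t)\Big\rangle .
$$
For $l\leq L$, the sums $\sum_t\Pj_{t-l}a_t$ and $\sum_t\Pj_ta_{t+l}$ differ by at most $2l$ orthogonal terms. For $l>L$, the first sum has norm at most $C\sqrt j\,\delta_l$. Hence $\|\Sigma'\|_2\leq C(\sqrt L+\sqrt j\,\Theta_L)$.

The martingale $\Sigma$ has increments bounded by $CL$, and by $C$ in $L^2$. So $\E\Sigma^2\leq Cm$ and, by Burkholder's inequality, $\E\Sigma^4\leq CL^4m^2$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{mart}
m\,\E[\hat\nu_j(g)^2\mathbf 1_B]+\big|m\,\E\hat\nu_j(g)^2-m^{-1}\E\Sigma^2\big|\leq C(\Theta_L+L^2j^{-1/4}).
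\end{equation}

It remains to compute
$$
\E\Sigma^2=k\,\E\|g\|^2+\sum_{t=2}^j\E\sigma(\xi_{t-1},g).
$$
Here $\sigma(\xi,g)$ is the variance of $x\mapsto g(x)+\ip{F(\xi,x-\mu(\xi))}g$ under the density $f_\varepsilon(x-\mu(\xi))$, with $g(x)=g(\partial)$ for $x\notin I$.

Let $\xi_t'$ be $\xi_t$ with all innovations of index at most $1$ replaced by independent copies, and let $Y_t'=\mu(\xi_t')$. Revealing these innovations one at a time shows that $\|Y_t-\E(Y_t|\varepsilon_2,\dots,\varepsilon_t)\|_2\leq\Theta_t$. Thus $\|Y_t-Y_t'\|_2\leq2\Theta_t$ for $t\geq1$. Since $\xi_{t-1}'$ is independent of $g$, (\ref{gamma}) gives
$$
\E\sigma(\xi_{t-1}',g)=\E\ip g{\Gamma g}+O(\Theta_L).
$$

To compare $\sigma(\xi_{t-1},g)$ with $\sigma(\xi_{t-1}',g)$, we smooth $F$. For $0<\ell\leq1$, let
$$
\tilde F(\xi,e)=\frac1\ell\int_0^\ell F(\xi,e+h)\,dh,\qquad
\omega(L,\ell)=\E\|(F-\tilde F)(\xi_{-1},\varepsilon_0)\|.
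$$
The function $\tilde F$ is $CL/\ell$-Lipschitz in $e$. By Lebesgue's differentiation theorem and dominated convergence, $\omega(L,\ell)\to0$ as $\ell\to0$. Under $\A_4$, $\omega(L,\ell)\leq CL\ell^\alpha$.

Define $\tilde\sigma$ like $\sigma$, with $\tilde F$ in place of $F$. At $\xi=\xi_{t-1}$ and at $\xi'=\xi_{t-1}'$, the mean of $|\sigma-\tilde\sigma|$ is at most $CL\omega(L,\ell)$. With $y=\mu(\xi)$ and $y'=\mu(\xi')$,
\begin{align*}
|\tilde\sigma(\xi,g)-\tilde\sigma(\xi',g)|\leq{}&CL^2\int|f_\varepsilon(x-y)-f_\varepsilon(x-y')|\,dx+CL^2\frac{|y-y'|}\ell\\
&+CL\int\|\tilde F(\xi,e)-\tilde F(\xi',e)\|f_\varepsilon(e)\,de .
\end{align*}
The first integral is at most $C|y-y'|^{1/2}$. Indeed, when $|y-y'|\leq1$, use the Lipschitz bound for $|x-y|\leq2|y-y'|^{-1/2}$ and Chebyshev's inequality elsewhere. Returning from $\tilde F$ to $F$ shows that the second integral has mean at most $2\omega(L,\ell)+CL\Theta_t$.

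We average over $t$ and add (\ref{mart}). Both quantities in the lemma are then at most
$$
C\Big(\Theta_L+L^2j^{-1/4}+\frac{L^2}{\ell j}\sum_{t\leq j}\Theta_t^{1/2}+L\,\omega(L,\ell)\Big).
$$
Let $s_j$ be the infimum of this bound over $L$ and $\ell$. Letting $j\to\infty$, then $\ell\to0$, then $L\to\infty$ shows that $s_j\to0$. Under $\A_4$, take $\ell=L^{-3/\alpha}$ and let $L$ be a sufficiently small power of $j$. $\square$\\

Let $\mathcal U_K$ be the set of random functions $u=\sum_{i=1}^K\beta_i\varphi_i$ of the following form. The $\varphi_i\in\Hs$ are deterministic, with $|\varphi_i|\leq1$. The $\beta_i$ are functions of $\xi_1$, with $|\beta_i|\leq K$ and $\E(\beta_i|\xi_0)=0$.

For a symmetric Hilbert--Schmidt operator $T$ on $\Hs$, put $T\eta=\sum_i\eta(Te_i)e_i$. Then $\ip{T\eta}g=\eta(Tg)$ and $\|T\eta\|_2\leq\|T\|_{HS}$. For $u\in L^2(\Pp;\Hs)$, define
$$
J_\theta(u)=\frac12\|D\|_2^2-\frac\theta2\E\ip a{\Delta a}-\E\ip u{D-\theta\Delta\eta}+\frac12\E\ip u{\Gamma_\theta u}.
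$$

\begin{lemma}\label{cost}
Let $j$ be large enough, $2\leq K\leq j^{1/40}$ and $u\in\mathcal U_K$. There is a weight $w$ such that
$$
m\,c_j(w)\leq J_\theta(u)+CK^{-1}+CK^{11}(s_j+\Theta_j).
$$
\end{lemma}

\pf Let $v_i(z)=p_1(z)\,\E(\beta_i|\xi_0,Z_1=z)$. This function is $\xi_0$-measurable, centered and bounded by $CK$. For $g\in\Hs$, it satisfies $\ip{v_i}g=\E(\beta_i\eta(g)|\xi_0)$. Set
$$
R=\max_i\max\big(|\pi(a)|,|\pi(\varphi_i)|,|\pi(v_i)|/K\big),\qquad G=\{R\leq K^{-8}\},
$$
and $w=1+\pi(u)\mathbf 1_G$. This is a weight, since $|\pi(u)|\leq K^2R$. The event $G$ depends only on $(\xi_0,\pi)$. Hence, at $\pi=\hat\nu_j$, we have $w=1+U\mathbf 1_G$ and $W=1+A+V\mathbf 1_G$, where
$$
A=\hat\nu_j(a),\qquad U=\hat\nu_j(u),\qquad V=\sum_i\hat\nu_j(\varphi_i)\hat\nu_j(v_i).
$$
Note that $|A|\leq R$, $|U|\leq K^2R$ and $|V|\leq K^2R^2$. Let
$$
\Xi=A-\tfrac12A^2+V-U+\tfrac12U^2 .
$$

On $G$, Taylor's formula gives $\log(W/w)\leq\Xi+CK^6R^3\leq\Xi+CK^{-2}R^2$. Outside $G$, $\log(W/w)\leq A\leq\Xi+CK^{10}R^2$. By Lemma \ref{moments}, $m\E R^2\leq CK$. Thus $\Pp(G^c)\leq CK^{17}/m\leq j^{-1/2}$ for large $j$, and the same lemma gives $m\E[R^2\mathbf 1_{G^c}]\leq CKs_j$. Therefore
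$$
m\,c_j(w)\leq m\,\E\Xi+CK^{-1}+CK^{11}s_j .
$$

We now evaluate $m\,\E\Xi$. By (\ref{naive}) and Proposition \ref{basic},
$$
m\,\E A=\tfrac12\|D\|_2^2+\tfrac12\|a\|_2^2+O(\Theta_j).
$$
Since $u=\Pj_1u$, we have $\E u(Z_t)=\E\ip u{\Pj_1a_t}$ for $t\geq2$. Hence
$$
m\,\E U=\sum_i\E[\beta_i\eta(\varphi_i)]+\E\ip uD+O(K^2\Theta_j).
$$
Finally, up to errors $O(K^4s_j)$, Lemma \ref{moments} gives
\begin{gather*}
m\,\E A^2=\|a\|_2^2+\theta\,\E\ip a{\Delta a},\qquad m\,\E U^2=\E\ip u{\Gamma_\theta u},\\
m\,\E V=\sum_i\E\ip{v_i}{\Gamma_\theta\varphi_i}=\sum_i\E[\beta_i\eta(\varphi_i)]+\theta\,\E\ip u{\Delta\eta}.
\end{gather*}
The main terms of $m\,\E\Xi$ add up to $J_\theta(u)$. $\square$\\

The functional $J_\theta$ involves $a$, $D$ and $\eta$ separately, but its minimum depends only on the spectrum of $\Gamma$. For $0\leq\theta\leq1$, define the Lipschitz function
$$
\psi(\theta)=\frac{d\,\theta}2+\frac12\sum_{i>d}\frac{\theta(1-\theta)\lambda_i^2}{1+\theta\lambda_i}.
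$$

\begin{lemma}\label{opt}
There is a small sequence $(s_K')$ such that $\inf_{u\in\mathcal U_K}J_\theta(u)<\psi(\theta)+s_K'$ for all $\theta\in[0,1]$.
\end{lemma}

\pf Write $D_i=\ip D{e_i}$, $\eta_i=\eta(e_i)$ and $\alpha_i=\E\ip a{e_i}^2$. Then $\E\eta_i^2=1-\alpha_i$, and (\ref{gamma}) gives $2\E[\eta_iD_i]=\lambda_i+\alpha_i-\E D_i^2$. Consequently
\begin{equation}\label{alg}
\E(D_i-\theta\lambda_i\eta_i)^2=(1+\theta\lambda_i)(\E D_i^2-\theta\lambda_i\alpha_i)-\theta(1-\theta)\lambda_i^2 .
\end{equation}
For $i\leq d$, we have $\lambda_i=-1$ and $D_i=-\eta_i$. Let $u_\theta$ have coordinates
$$
u_{\theta,i}=D_i\quad(i\leq d),\qquad u_{\theta,i}=\frac{D_i-\theta\lambda_i\eta_i}{1+\theta\lambda_i}\quad(i>d).
$$
Then $\Gamma_\theta u_\theta=D-\theta\Delta\eta$, so that
$$
2J_\theta(u_\theta)=\sum_i\big\{\E D_i^2-\theta\lambda_i\alpha_i-(1+\theta\lambda_i)\E u_{\theta,i}^2\big\}.
$$
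For $i\leq d$, the summand is $1-\alpha_i+\theta\alpha_i-(1-\theta)(1-\alpha_i)=\theta$. For $i>d$, we use (\ref{alg}). This gives $J_\theta(u_\theta)=\psi(\theta)$.

We can write $u_\theta=T_\theta D+T_\theta'\Delta\eta$, with operators $T_\theta,T_\theta'$ bounded uniformly in $\theta$. Also, $J_\theta$ is Lipschitz on bounded subsets of $L^2(\Pp;\Hs)$, uniformly in $\theta$. It thus suffices to approximate $u_\theta$ by elements of $\mathcal U_K$.

Cut $I$ into $L^2$ equal bins. Let $\Pi$ be the orthogonal projection of $\Hs$ onto the functions that are constant on each bin. With $F$ as in Lemma \ref{moments}, put $a'=\Pi a$ and $D'=\Pi\Pj_1F_1$. Since $a$ and $\Pj_1F_1$ are $CL$-Lipschitz on $I$,
$$
\|a-a'\|_2+\|D-D'\|_2\leq Ct_L,\qquad t_L=\Theta_L+L^{-1}.
$$
Both $a'$ and $D'$ are combinations of $L^2+1$ centered indicator functions, with coefficients bounded by $CL$. The coefficients of $D'$ have conditional mean zero given $\xi_0$.

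Define $\Delta'$ by (\ref{delta}), with $a',D'$ in place of $a,D$ and with $\eta$ unchanged. Then $\|\Delta-\Delta'\|_{HS}\leq Ct_L$. If $\beta$ is a coefficient of $D'$, then $\E[\eta(g)\beta]=\ip hg$, where $h(z)=\E(\beta|Z_1=z)$ is centered and bounded by $CL$. Therefore
$$
\Delta'g=\sum_{i\leq CL^2}\ip{h_i}g\,\varphi_i,\qquad\Delta'\eta=\sum_{i\leq CL^2}\eta(h_i)\,\varphi_i,
$$
for some $\varphi_i,h_i\in\Hs$ with $|\varphi_i|\leq1$ and $|h_i|\leq CL^2$.

Put $u'=T_\theta D'+T_\theta'\Delta'\eta$. It satisfies $\|u'\|\leq CL^4$, $\E(u'|\xi_0)=0$ and $\|u'-u_\theta\|_2\leq Ct_L$. Then
$$
u''=D'-\theta\Delta'\eta-\theta\Delta'u'
$$
belongs to $\mathcal U_K$ as soon as $K\geq CL^6$. Since $u_\theta=D-\theta\Delta\eta-\theta\Delta u_\theta$, we have $\|u''-u_\theta\|_2\leq Ct_L$. We conclude by taking $L$ of order $K^{1/6}$. $\square$\\

We come to the main result. For $0\leq\theta<1$, let
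$$
\Psi(\theta)=\frac12\sum_{i\geq1}\big(\theta\lambda_i-\log(1+\theta\lambda_i)\big)=\int_0^\theta\frac{\psi(x)}{1-x}\,dx .
$$

\begin{theorem}\label{main}
Assume $\A_1$--$\A_3$, and let $I$ be a compact window on which $f>0$.
\begin{itemize}
\item[$(i)$] We have $H_n\leq(d/2+o(1))\log n$. If $n\to\infty$ and $n/(n+k)\to\theta\in(0,1)$, then $H_{n,k}\to\Psi(\theta)$.
\item[$(ii)$] Assume also $\A_4$, and $\A_5$ if $d\geq1$. Then
$$
H_n=\frac d2\log n+O(1).
$$
Moreover, whenever $k=k_n\to\infty$ and $k_n=o(n)$,
$$
H_{n,k}=\frac d2\log\frac nk-\frac d2+\frac12\sum_{i>d}(\gamma_i-1-\log\gamma_i)+o(1).
$$
\end{itemize}
\end{theorem}

\pf \emph{Upper bounds.} For large $j$, apply Lemmas \ref{cost} and \ref{opt} with
$$
K=\big\lfloor\min\big(j^{1/40},(s_j+\Theta_j)^{-1/12}\big)\big\rfloor .
$$
For the remaining $j$, use (\ref{naive}). Theorem \ref{order} then gives a small sequence $(s_j'')$ such that, for all $n$ and $k$,
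\begin{equation}\label{sum}
H_{n,k}\leq\sum_{j=1}^n\frac{\psi(j/(j+k))}{j+k}+\sum_{j=1}^n\frac{s_j''}{j+k}.
\end{equation}

For $k=0$, the first sum is $\frac d2\log n+O(1)$, because $\psi(1)=d/2$. The second sum is $o(\log n)$, and it is bounded under $\A_4$.

For $k\geq1$, the function $x\mapsto\psi(x/(x+k))/(x+k)$ has derivative $O((x+k)^{-2})$. Comparison with its integral shows that the first sum is $\Psi(n/(n+k))+O(1/k)$. The second sum tends to $0$, by Ces\`aro's lemma in case $(i)$ and by dominated convergence in case $(ii)$. When $k=o(n)$, $\Psi(n/(n+k))$ has the expansion displayed in $(ii)$.

\medskip
\emph{Lower bounds.} Let now $m=n+k$, and fix $q>d$. Let $S\in\R^q$ be the sum of $(e_1,\dots,e_q)$ over the $m$ points. Under $Q_m$, $S/\sqrt m$ is asymptotically standard normal.

In case $(i)$, by (\ref{clt}), $S/\sqrt m$ converges under $P_{n,k}$ to the centered normal law with covariance $\mathrm{diag}(1+\theta\lambda_i)$. Apply (\ref{DV}) to continuous, compactly supported functions of $S/\sqrt m$. This shows that $\liminf H_{n,k}$ is at least the relative entropy of the two normal laws, which is the sum of the first $q$ terms of $\Psi(\theta)$. Letting $q\to\infty$ proves $(i)$.

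For $(ii)$, choose $c>0$ such that the characteristic function of $(e_1,\dots,e_q)$ under $\nu$ has modulus at most $e^{-|t|^2/4}$ for $|t|\leq c$. Let $\chi$ be a symmetric, square integrable random vector whose characteristic function vanishes outside this ball. For example, take independent coordinates with a rescaled density proportional to $(\sin x/x)^4$. Adjoining an independent $\chi$ to both laws does not change their relative entropy.

By Fourier inversion and dominated convergence, the density of $(S+\chi)/\sqrt m$ under $Q_m$ converges uniformly to the standard normal density. The same holds for the density of its first $d$ coordinates. Let $\bar k=\max(k,1)$, and write
$$
S+\chi=(\sqrt{\bar k}\,V,\ \sqrt m\,V'),\qquad V\in\R^d,\quad V'\in\R^{q-d}.
$$
Let $h$ be continuous with compact support on $\R^{q-d}$, and set $T=-|V|^2/2+h(V')$. Write $e^h=1+(e^h-1)$ and apply the two local limits. Since $\bar k/m\to0$, we obtain
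\begin{equation}\label{llt}
\E_{Q_m}e^T=(\bar k/m)^{d/2}\big(\E e^{h(\zeta)}+o(1)\big),
\end{equation}
where $\zeta$ is standard normal in $\R^{q-d}$. Under $P_{n,k}$, Proposition \ref{basic}$(iii)$ gives $\E|V|^2=(kd+O(1))/\bar k$.

For $k=0$ and $h=0$, (\ref{DV}) and (\ref{llt}) yield $H_n\geq\frac d2\log n-O(1)$.

If $k\to\infty$ and $k=o(n)$, then $\E|V|^2\to d$. By (\ref{clt}), $V'$ converges in law to $\zeta'=(\sqrt{\gamma_i}\,\zeta_i)_{d<i\leq q}$. Therefore
$$
\liminf\Big(H_{n,k}-\frac d2\log\frac nk\Big)\geq-\frac d2+\E h(\zeta')-\log\E e^{h(\zeta)}.
$$
The supremum over $h$ of the right side is $-\frac d2+\frac12\sum_{d<i\leq q}(\gamma_i-1-\log\gamma_i)$. Letting $q\to\infty$ completes the proof. $\square$\\

The logarithmic term has a simple meaning. Let $S^\circ$ be the sum of $(e_1,\dots,e_d)$ over the $n$ points. Let $Q_n^\circ$ be the probability measure proportional to $e^{-|S^\circ|^2/2}\,Q_n$. It describes an independent sample constrained to keep these $d$ sums of order one. It equals $Q_n$ when $d=0$.

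\begin{corollary}
Under the assumptions of Theorem \ref{main}$(ii)$, $\sup_n\KL(P_n|Q_n^\circ)<\infty$. In particular, $Q_n^\circ(B_n)\to0$ implies $P_n(B_n)\to0$. If $d\geq1$, the total variation distance between $P_n$ and $Q_n$ tends to $1$.
\end{corollary}

\pf We have
$$
\KL(P_n|Q_n^\circ)=H_n+\tfrac12\E|S^\circ|^2+\log\E_{Q_n}e^{-|S^\circ|^2/2}.
$$
Let $\chi^\circ$ denote the first $d$ coordinates of $\chi$. By symmetry, $\E e^{-|x+\chi^\circ|^2/2}\geq e^{-|x|^2/2}\,\E e^{-|\chi^\circ|^2/2}$ for all $x$. So (\ref{llt}) bounds the last term by $-\frac d2\log n+O(1)$. The middle term is bounded, and the first claim follows.

The second claim follows from the inequality $P(B)\log(1/Q(B))\leq\KL(P|Q)+\log2$. If $d\geq1$, the probability of $\{|S^\circ|\leq n^{1/4}\}$ tends to $1$ under $P_n$ and to $0$ under $Q_n$. $\square$

\section{The Frequency Polygon and other estimators}\label{FP}

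Let $g_n$ be the Frequency Polygon with bin width $b$. It is the average of $n$ triangular densities of height $1/b$, each centered at the middle of the bin of one observation. Let $I_0$ be a compact interval at distance at least $2b$ from the complement of $I$. On $I_0$, $g_n$ is a symmetric function of $Z_1,\dots,Z_n$. We write $\E_0$ for expectation under independent sampling from $f$.

\begin{corollary}\label{transfer}
Assume $\A_1$--$\A_3$.
\begin{itemize}
\item[$(i)$] Let $T\geq0$ be a symmetric function of $Z_1,\dots,Z_n$ with $Q_n(T>x)\leq e^{-x}$ for all $x>0$. Then $\E T\leq2H_n+2\log2$.
\item[$(ii)$] The error $R_1=\int_{I_0}|g_n-f|$ satisfies $|\E R_1-\E_0R_1|\leq\sqrt{2H_n/n}$.
\item[$(iii)$] If $n\geq2$ and $nb\geq\log n$, then $R_\infty=\sup_{I_0}|g_n-\E g_n|$ satisfies
$$
\E|R_\infty-\E_0R_\infty|\leq C\sqrt{(1+H_n)/(nb)} .
$$
\end{itemize}
\end{corollary}

\pf For $(i)$, note that $\E_0e^{T/2}\leq2$, and apply (\ref{DV}) to truncations of $T/2$.

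Changing one observation changes $R_1$ by at most $2/n$. The bounded differences inequality \cite{McD} gives $\log\E_0e^{\lambda(R_1-\E_0R_1)}\leq\lambda^2/(2n)$ for all real $\lambda$. Applying (\ref{DV}) and optimizing over $\lambda$ proves $(ii)$.

For $(iii)$ we use Talagrand's inequality \cite{Tal}. Let $R$ be the supremum norm of a sum of $n$ i.i.d.\ centered processes, bounded by $U$ and with variances at most $\sigma^2$. The inequality states that $|R-\E R|>C(\sqrt{vx}+Ux)$ has probability at most $Ce^{-x}$, where $v=n\sigma^2+U\E R$.

Here $U=1/(nb)$ and $n\sigma^2\leq C/(nb)$. Bernstein's inequality and a union bound over the bins give $\E_0R_\infty\leq C$. Hence $|R_\infty-\E_0R_\infty|\leq\Phi(T+C)$, with $T$ as in $(i)$ and $\Phi(x)=C(\sqrt{x/(nb)}+x/(nb))$. We conclude by $(i)$, the concavity of $\Phi$, and the bound $1+H_n\leq Cnb$ from (\ref{first}). $\square$\\

Part $(i)$ applies to any estimator based on the unordered sample in the window, including one with a data-driven bin width or partition. Suppose that under independence, for every $x>0$, its loss exceeds $\mathcal R_n+cx/n$ with probability at most $e^{-x}$. Under $\A_1$--$\A_3$, the same estimator then has risk at most
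$$
\mathcal R_n+\frac{2c\,(H_n+\log2)}n=\mathcal R_n+O\Big(\frac{\log n}n\Big).
$$
The leading term and the tuning are unchanged.

When $d=0$, part $(iii)$ shows that $R_\infty$ differs from its i.i.d.\ mean by $o(\sqrt{\log n/(nb)})$ in $L^1$. This is negligible compared with the bound of \cite{Lar}, under the same assumptions.

\section{Examples}

\subsection{Linear models}

Let $X_t=\mu_X+\sum_{l\geq0}b_l\varepsilon_{t-l}$, with $b_0=1$, $\sum|b_l|<\infty$ and innovations satisfying $\A_3$. Then $\A_1$ and $\A_2$ hold, and $X_l^h-X_l=b_lh$. If $\sum_{l\geq j}|b_l|=O(j^{-\alpha})$, then $\A_4$ holds for $\alpha>0$ and $\A_5$ holds for $\alpha>1/2$.

Here, as for every process satisfying $\A_1$--$\A_3$, $d=0$ on sufficiently short windows $I'\subset I$. Indeed, for the objects attached to $I'$,
$$
\|\ip ag\|_2+\|\ip Dg\|_2\leq C\int_{I'}|g(x)-g(\partial)|\,dx\leq C|I'|^{1/2}\|g\|,
$$
with $C$ independent of $I'$. The claim follows from (\ref{gamma}).

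\subsection{Gaussian ARMA and fractional models}

If the innovations above are Gaussian, then $d=0$ on every compact window. To see this, view $g\in\Hs$ as a function on $\R$ that is constant outside $I$. Let $(\hat g_q)$ be its normalized Hermite coefficients and $(\rho_l)$ the autocorrelations. Then
$$
\ip g{\Gamma g}=\sum_{q\geq1}\hat g_q^2\sum_{l\in\Z}\rho_l^q .
$$
The inner sum is a positive multiple of the value at $0$ of the $q$-fold periodic convolution of the spectral density. That density is continuous and positive almost everywhere, so the sum is nonnegative for $q=1$ and positive for $q\geq2$. A nonzero $g\in\Hs$ is not affine, so $\ip g{\Gamma g}>0$.

Thus $H_n$ is bounded for every causal Gaussian ARMA process, invertible or not. It is also bounded when $\sum b_lz^l=(1-z)^p$ with $p>0$ not an integer. The latter process is not strongly mixing \cite[Ch.~V]{IR}.

For Gaussian linear processes, (\ref{first}) is explicit on the whole line. Mehler's formula gives $r_l=c_l/(1-c_l)$, with $c_l=\mathrm{Cov}(Y_0,Y_l)/\mathrm{Var}(X_0)$. So the uncensored sample also has relative entropy $O(\log n)$ when $\sum|b_l|<\infty$.

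\subsection{Nonlinear autoregressive models}

Let $X_t=r(X_{t-1})+\varepsilon_t$, where $r$ is Lipschitz with constant $\rho<1$ and $\A_3$ holds. This includes the contractive threshold models of \cite{Lar}. We have $\delta_l\leq C\rho^l$ and $|X_l^h-X_l|\leq\rho^lh$, and $\A_1$--$\A_5$ hold.

For $g\in\Hs$, the series $G(X_0)=\sum_{l\geq1}\E(g(Z_l)|X_0)$ converges in $L^2$, and
\begin{equation}\label{poisson}
\eta(g)+\ip Dg=g(Z_1)+G(X_1)-G(X_0).
\end{equation}
Suppose that $f_\varepsilon>0$ everywhere, so that the law of $(X_0,X_1)$ is equivalent to Lebesgue measure. If (\ref{poisson}) vanishes, then $G$ is constant and $g=0$. Hence $d=0$, and $H_n$ is bounded on every compact window.

\subsection{Switching models}

Every value $d=N\geq1$ occurs. Let $f_\varepsilon$ be smooth, symmetric, and positive exactly on $(-2,2)$. Split $[-1,1]$ into intervals $C_0,\dots,C_N$ of positive length. Let $\sigma_t$ be the index of the interval containing the most recent innovation, up to time $t$, that fell in $[-1,1]$. Set
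$$
X_t=3\sigma_{t-1}+\varepsilon_t,\qquad I=[-1,3N+1].
$$
Then $f>0$ on $I$, and $\delta_l$ decays geometrically. Also, $X_l^h\neq X_l$ only if $\varepsilon_0$ is within $h$ of an endpoint of some $C_i$. So $\A_1$--$\A_5$ hold.

As in (\ref{poisson}), every $g\in\ker\Gamma$ satisfies $g(Z_1)=G(\sigma_0)-G(\sigma_1)$ for some function $G$ on $\{0,\dots,N\}$. Conversely, given $G$, let $g=G(i)-G(i')$ on $3i+C_{i'}$ and $g=0$ elsewhere. Then $g(Z_t)=G(\sigma_{t-1})-G(\sigma_t)$, so $g\in\ker\Gamma$. This function $g$ vanishes only when $G$ is constant. Hence $d=N$ and
$$
H_n=\frac N2\log n+O(1).
$$
The unordered sample of such a process can be distinguished from an independent one with error tending to zero. The risk bounds of Corollary \ref{transfer} still apply to it.

\end{document}
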